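\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Depth Collapse Theorems for Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network with one hidden layer can map a latent cube arbitrarily close, in Hausdorff distance, to any compact connected manifold. Since shallow networks can be exponentially less efficient than deep ones at approximating functions, one expects such generators to be huge. We prove that they need not be. If a ReLU network of \emph{any depth} with $S$ neurons generates a set of intrinsic radius $D$, then one hidden layer with $S\cdot\mathrm{poly}(D/\varepsilon)$ neurons generates it with error $\varepsilon$. The constants do not depend on any dimension, so at fixed relative accuracy depth saves only a constant factor. The same bound holds if the deep network merely recognizes the set. Together with simple lower bounds, this determines up to polynomial factors the size of a shallow generator for each individual manifold. At fixed relative accuracy we also obtain polynomial size with bounded weights and any continuous nonpolynomial activation.
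\end{abstract}

\section{Introduction}
A generator is a neural network that maps a latent space into the space of data. Its image is the set of all samples that it can produce, and some applications, such as generative priors for inverse problems \citep{bora}, depend on the generator mainly through this set. \citet{ko} proposed to measure the quality of a generator by the Hausdorff distance from its image to the data manifold. They showed that a single hidden layer can make this distance arbitrarily small. Their argument gives no bound on the number of neurons, and they regarded the resulting shallow networks as impractical. They asked how large a network a \emph{given} manifold requires, and suggested that curvature and topology might dictate its width and depth.

Function approximation suggests a pessimistic answer. There are Lipschitz functions on the unit ball that are easy for two hidden layers and exponentially hard for one, even at constant accuracy \citep{srv}. A generator, however, is free to choose how it parametrizes the data, and to use more latent variables than the dimension of the data. Does depth still matter when this freedom is used fully?

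We show that, up to polynomial factors, depth matters only when the manifold is very long. Suppose that a deep ReLU network with $S$ neurons generates or recognizes a manifold, and that all points of the manifold are within geodesic distance $D$ of one of them. We construct a generator with \emph{one} hidden layer and
\[
O\big(S\,(1+D/\varepsilon)^{18}\big)
\]
neurons whose image is within Hausdorff distance $O(\varepsilon)$ of the manifold. The bound is linear in $S$. Depth, dimension, curvature and topology do not otherwise enter. Conversely, a small shallow ReLU generator forces both a short description and a small intrinsic radius. These two quantities therefore answer the question of Khrulkov and Oseledets up to polynomial factors. In particular, ReLU generators of all fixed depths are polynomially equivalent.

The idea is to store in the latent vector a whole path on the manifold, together with a certificate for each of its points. The network follows the path to its end when the certificates are correct, and stops earlier and earlier as they become incorrect. This is easy with two hidden layers, one to check and one to stop. With a single layer the neurons cannot communicate, and yet for \emph{every} latent vector they must agree on where to stop, since an average of distant points of the path need not be near the manifold. We obtain this agreement from a code for integrality, a cancellation among roots of unity, and a separation of scales.

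Like the theorem of \citet{ko}, our results concern the generated set. We make no claim about the distribution of samples on it, or about training.

\section{Related work}
Universality of one hidden layer is classical \citep{cybenko,hornik,leshno}. Exponential advantages of depth for functions were proved by \citet{eldan}, \citet{telgarsky}, \citet{daniely} and \citet{srv}, among others.

Quantitative results for generators mostly concern Wasserstein distance \citep{bailey,yang,dahal,wang}. They control the distribution, which we do not. On the other hand they use deep networks, and their bounds for general $d$-dimensional targets have the form $\varepsilon^{-\Omega(d)}$, whether or not the particular target is simple. \citet{lee} avoid this growth for compositions of Barron functions, spending one hidden layer on each factor. We know of no earlier polynomial simulation of general deep generators by shallow ones.

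Several of our tools are borrowed. The mixed-integer encoding of ReLU networks is standard \citep{fischetti}. Placing a certificate in the input, so that a weak circuit has a complicated range, is familiar in proof complexity; see \citet{beyersdorff}. A Boolean circuit may jump to a default output when the certificate is wrong, whereas our map must travel there along the manifold. \citet{aharonov} detect proximity to a lattice by averaging random cosines, and this inspired \cref{lem:farey}. \Cref{lem:code} combines selective families \citep{clementi} with the lemma of \citet{sauer} and \citet{shelah}. Kashin's representation is used to tolerate errors in coefficients, as in \citet{lv}. The PCP theorem is needed only in \cref{sec:bounded}.

\section{Notation and assumptions}
The latent space is $I_k=[0,1]^k$; any other cube differs from it by an affine map, which the first layer absorbs. The Euclidean norm is $|\cdot|$, and $\rms{\xi}=|\xi|/\sqrt T$ for $\xi\in\R^T$. The data set $\M\subset\R^n$ is nonempty and compact. Connected manifolds are the main example, but the theorems need no manifold structure.

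A \emph{generator} is a feedforward network $g_\theta:I_k\to\R^n$ with an affine output layer. It is \emph{shallow} if it has one hidden layer. The \emph{size} of a network is its total number of inputs, hidden neurons and outputs. Weights are arbitrary real numbers, except in \cref{sec:bounded}.

We call a continuous activation $\sigma$ \emph{admissible} if either $\sigma(x)$ or $\sigma(x+1)-\sigma(x)$ has finite and distinct limits at $\pm\infty$. This includes the logistic function, $\tanh$, ReLU, leaky ReLU, ELU, softplus and GELU. The letter $C$ denotes constants that depend at most on $\sigma$ and may change from line to line.

\section{Background}
We introduce the two quantities that govern the size of a generator, and recall one result from convex geometry.

\subsection{Hausdorff distance and intrinsic radius}
Let $[X]_\varepsilon$ be the closed $\varepsilon$-neighborhood of $X$. For compact sets, $d_H(X,Y)\le\varepsilon$ means that $X\subset[Y]_\varepsilon$ and $Y\subset[X]_\varepsilon$.

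\begin{definition}[Intrinsic radius]
For $\varepsilon\ge0$, let $D_\varepsilon(\M)$ be the infimum of all $D$ such that some point of $\M$ can be joined to every point of $\M$ by a path in $[\M]_\varepsilon$ of length at most $D$.
\end{definition}

Clearly $D_\varepsilon\le D_0$. For a connected smooth manifold, $D_0$ is at most the geodesic diameter.

\subsection{Descriptions of sets}
\begin{definition}[Description]
A \emph{mixed set} in $I_S$ is a set of the form
\[
P=\{u\in I_S:\ Au=b,\ \ u_i\in\{0,1\}\text{ for }i\in J\},
\]
where $A$ and $b$ are real. A set $Y\subset\R^n$ has a \emph{description of size} $S\ge n$ if it is the image of such a set under an affine map.
\end{definition}

\begin{lemma}\label{lem:mip}
The following sets have descriptions of size at most $5S$:
\begin{itemize}
\item the image of a ReLU generator of size $S$ and any depth;
\item the set $\{x\in B: f_\phi(x)\ge0\}$, where $B\subset\R^n$ is a cube and $f_\phi$ is a scalar ReLU network of size $S$ and any depth.
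\end{itemize}
\end{lemma}
\begin{proof}
Let $R>0$ bound all preactivations and outputs on the input cube. For each hidden neuron introduce $a,a',s,s'\in[0,1]$ and $\beta\in\{0,1\}$, and use $Ra$ as its output. Its preactivation $t$ is then affine in the earlier variables. Impose
\[
t=R(a-a'),\qquad a+s=\beta,\qquad a'+s'=1-\beta.
\]
By induction over the neurons, these equations are solvable and force $Ra=\max(t,0)$. For the second set add a variable $a_0\in[0,1]$ and require the output to equal $Ra_0$.
\end{proof}

A ReLU neuron computes an AND or NOT gate on binary inputs. Hence the set of outputs of a Boolean circuit of size $S$, read as vectors of fixed-point numbers, also has a description of size $O(S)$.

\subsection{Kashin's representation}
\begin{theorem}[\citealp{kashin}; see also \citealp{lv}]\label{thm:kashin}
There is an absolute constant $C_0$ such that for every $n$ there is a linear map $U:\R^{2n}\to\R^n$ for which $U([-1,1]^{2n})$ contains the unit ball and $|Uv|\le C_0\rms{v}$ for all $v$.
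\end{theorem}

We take $C_0$ to be an integer. If $T$ is a multiple of $2n$, repeat the columns of $U$ periodically and multiply them by $2n/T$, obtaining vectors $U_1,\dots,U_T$. Extend each $v\in\R^{2n}$ periodically as well. Then, using Jensen's inequality,
\begin{equation}\label{eq:kashin}
\sum_{l=1}^T v_lU_l=Uv,\qquad \Big|\sum_{l=1}^T\xi_lU_l\Big|\le C_0\rms{\xi}\quad\text{for all }\xi\in\R^T.
\end{equation}

\section{Efficient Geometric Universality Theorem}\label{sec:main}
The goal of this section is \cref{thm:main}, which turns any description into a shallow generator. We first encode paths in the latent space, and show how two hidden layers can use this encoding. We then remove the second layer.

\subsection{Chains}
A set $Y$ is \emph{$(m,h)$-chained} if there is $y_0\in Y$ such that every point of $Y$ is the last term of a sequence $y_0,y_1,\dots,y_m$ in $Y$ with $|y_j-y_{j-1}|\le h$.

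\begin{lemma}\label{lem:chain}
If $d_H(\M,Y)\le\varepsilon$ and $D_\varepsilon(\M)\le D$, then $Y$ is $(m,5\varepsilon)$-chained for $m=\lceil D/\varepsilon\rceil+2$.
\end{lemma}
\begin{proof}
Let $x_0\in\M$ be joined to all points of $\M$ by paths in $[\M]_\varepsilon$ of length at most $D+\varepsilon$, and fix $y_0\in Y$ within $\varepsilon$ of $x_0$. Given $y\in Y$, take $x\in\M$ within $\varepsilon$ of $y$. Divide the path from $x_0$ to $x$ into $m$ arcs of length at most $\varepsilon$. Replace its ends by $y_0$ and $y$, and every other division point by a point of $Y$ within $2\varepsilon$ of it.
\end{proof}

Now let $Y$ be $(m,h)$-chained, with $m\ge2$, and let $Y=\pi(P_Y)$ be a description of size $S$. Put
\[
\eta=1/m,\qquad k_0=m(S+2n)\le3mS.
\]
Write a point $u\in I_{k_0}$ as $m$ blocks $u^j\in I_S$ and $m$ blocks $\omega^j\in I_{2n}$, and set $v_j(u)=2\omega^j-(1,\dots,1)\in[-1,1]^{2n}$. The conditions
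\[
u^j\in P_Y,\qquad \pi(u^j)=y_0+h\sum_{i\le j}Uv_i(u)\qquad(1\le j\le m)
\]
define a mixed set $P_0\subset I_{k_0}$. We have
\begin{equation}\label{eq:partial}
y_\tau(u):=y_0+h\sum_{j\le\tau}Uv_j(u)\ \in\ Y\qquad\text{for }u\in P_0,\ 0\le\tau\le m,
\end{equation}
and $y_m(P_0)=Y$ by \cref{thm:kashin}. We use the notation $y_\tau(u)$ also for $u\notin P_0$.

\begin{proposition}[Two hidden layers]\label{prop:two}
There is a ReLU generator with two hidden layers and size $O(mS)$ whose image is within Hausdorff distance $3C_0h$ of $Y$.
\end{proposition}
\begin{proof}
Let $P_0$ be given by $A,b,J$, where $A$ has at most $k_0$ rows. The first layer copies $u$ and computes
\[
E(u)=\|Au-b\|_1+\sum_{i\in J}\min(u_i,1-u_i),
\]
which vanishes exactly on $P_0$. By compactness there is $\kappa>0$ such that $E(u)<\kappa$ implies $\|u-u'\|_\infty\le\eta/2$ for some $u'\in P_0$. Put $c_j=m+1-j-(m+1)E/\kappa$ and, with operations taken coordinatewise, output
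\[
y_0+h\sum_{j=1}^mU\big((c_j)_+-(c_j-v_j)_+\big).
\]
The bracket equals $v_j$ if $c_j\ge1$, vanishes if $c_j\le-1$, and always has entries in $[-1,1]$. Thus the output is $y_m(u)$ when $E=0$ and $y_0$ when $E\ge\kappa$. Otherwise at most two indices have $|c_j|<1$, and the output is within $2C_0h+C_0h$ of some $y_\tau(u')\in Y$.
\end{proof}

\subsection{Making every violation visible}
A latent vector may violate just one of the conditions defining $P_0$. We now enlarge the system by a constant factor so that this cannot happen.

\begin{lemma}\label{lem:code}
There is an absolute integer $L$ with the following property. For every $p\ge1$ and $q=Lp$ there are a matrix $H$ with $q$ columns and a vector $c$ such that:
\begin{itemize}
\item every vector in $\{0,1\}^p$ forms the first $p$ coordinates of some $x\in\{0,1\}^q$ with $Hx=c$;
\item every $x\in\R^q\setminus\Z^q$ with $Hx=c$ has more than $p$ noninteger coordinates.
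\end{itemize}
\end{lemma}
\begin{proof}
Assume $L\ge2$ and fix a power of two $s<2p$. Choose a random subset of $\{1,\dots,q\}$ by including each element independently with probability $1/(2s)$. If $s/2<|E|\le s$, the subset meets $E$ in exactly one element with probability
\[
\frac{|E|}{2s}\Big(1-\frac1{2s}\Big)^{|E|-1}\ge\frac18.
\]
By Markov's inequality it has more than $8q/s$ elements with probability at most $1/16$. There are at most $(eq/s)^s$ sets $E$. Draw $\lceil17s\ln(eq/s)\rceil$ subsets and discard those with more than $8q/s$ elements. By the union bound, with positive probability every $E$ meets one of the remaining subsets in exactly one element.

Fix such a family for each $s$, and let the rows of $H$ be the indicator vectors of all these subsets. If $x$ has between $1$ and $p$ noninteger coordinates, some row contains exactly one of them, so $Hx$ is not an integer vector. The second claim therefore holds for every integer vector $c$.

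The logarithm of the number of values of $Hx$ on $\{0,1\}^q$ is at most
\[
\sum_s 18s\ln^2(9q/s)\le C\sum_s\sqrt{sq}\le Cq/\sqrt L.
\]
For large $L$, some value $c$ is thus attained by at least $2^{q/2}$ binary vectors, and $2^{q/2}>(eL)^p\ge\sum_{i<p}\binom qi$. The Sauer--Shelah lemma says that a set of more than $\sum_{i<p}\binom qi$ binary vectors realizes all patterns on some $p$ coordinates. We number these coordinates first.
\end{proof}

\begin{lemma}\label{lem:robust}
There are an absolute constant $\alpha>0$, integers $k_0\le k\le Ck_0$ and $2k\le N\le3k$, and affine functions $e_1,\dots,e_N:I_k\to[-1,1]$ such that:
\begin{itemize}
\item the projection of $P=\{z\in I_k: e_i(z)\in\Z\text{ for all }i\}$ to the first $k_0$ coordinates is $P_0$;
\item at every $z\in I_k\setminus P$, at least $\alpha N$ of the values $e_i(z)$ are not integers.
\end{itemize}
\end{lemma}
\begin{proof}
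Apply \cref{lem:code} with $p=k_0$. Let $k=k_0+q$ and $z=(u,x)\in I_k$. Consider the linear equations of $P_0$, the equations $Hx=c$, and the equations $u_i=x_i$ for the binary coordinates $i$ of $P_0$. This system is consistent, so it is equivalent to $R_1(z)=\dots=R_k(z)=0$ for some affine functions $R_i$. Let the $e_i$ be the $q$ coordinates of $x$ together with the $2k$ functions
\[
r_t(z)=\lambda\sum_{i=1}^kt^{i-1}R_i(z),\qquad t=1,\dots,2k,
\]
where $\lambda>0$ is so small that $|r_t|\le1/2$ on $I_k$.

If some $R_i(z)\ne0$, then at most $k-1$ of the $r_t(z)$ vanish, so more than $k$ are not integers. If all $R_i(z)$ vanish and $x$ is not binary, then more than $k_0$ coordinates of $x$ are not integers. In the remaining case $z\in P$ and $u\in P_0$. Finally, every $u\in P_0$ extends to a point of $P$ by the first claim of \cref{lem:code}.
\end{proof}

From now on we regard $v_j$ and $y_\tau$ as functions of $z$. Thus \eqref{eq:partial} holds on $P$, and $y_m(P)=Y$.

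\subsection{Testing with hyperplanes}
A few neurons can detect whether one affine function is close to zero. We therefore approximate $\one_P$ by sums of the following kind. A \emph{test} on a cube is a finite sum
\[
\chi(z)=\sum_\nu a_\nu\one[\ell_\nu(z)=0]
\]
with affine functions $\ell_\nu$, such that
\begin{equation}\label{eq:normal}
\sum_\nu|a_\nu|\,\one[\ell_\nu(z)=0]\le1\quad\text{at every point of the cube.}
\end{equation}
Its \emph{length} is the number of terms.

A natural way to test whether $x\in\Z^r$ is to ask whether $w\cdot x\in\Z$ for a random integer vector $w$. But a half-integer point passes half of the time. Such points cannot be excluded by linear equations, since they occur as midpoints of valid points. We cancel their contribution with negative coefficients.

\begin{lemma}\label{lem:farey}
For $r\ge1$ and $0<\eta\le1/2$ there is a test $\chi$ on $[-1,1]^r$, of length at most $Cr^4\eta^{-12}\ln(r/\eta)$, such that $\chi=1$ at the integer points and $|\chi|\le\eta$ at all other points.
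\end{lemma}
\begin{proof}
Set $q=\lceil64/\eta^2\rceil$, $R=\lceil2q^2/\eta\rceil$ and $Q=R\lceil8r/\eta\rceil$. Let $F$ be the set of rationals with denominator at most $q$. It has at most $q^2$ elements modulo $1$. Define
\[
\varphi(t)=\cos(2\pi t)\,\one_F(t),
\]
and let $w$ be uniform on $\{1,\dots,Q\}^r$. If $x\in\Z^r$, then $\varphi(w\cdot x)=1$ for all $w$. We claim that
\begin{equation}\label{eq:mean}
|\mathbb E\,\varphi(w\cdot x)|\le\eta/2\qquad\text{for }x\notin\Z^r.
\end{equation}

Suppose first that some $x_i$ has order greater than $R$ in $\R/\Z$, possibly infinite. With the other entries of $w$ fixed, any $R$ consecutive values of $w_i$ give distinct values of $w\cdot x$ modulo $1$. Hence $w\cdot x\in F$ with probability at most $q^2/R\le\eta/2$.

Otherwise every $x_i$ has order $b_i\le R$, and the $x_i$ generate a group $b^{-1}\Z/\Z$ with $b>1$. The residue of $w_i$ modulo $b_i$ is within $R/Q$ of uniform in total variation. So $w\cdot x$ modulo $1$ is within $rR/Q\le\eta/8$ of uniform on this group, and $\mathbb E\,\varphi(w\cdot x)$ is within $\eta/4$ of
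\[
\frac1b\sum_{a=0}^{b-1}\varphi(a/b)=\frac1b\sum_{c\mid b,\ c\le q}\mu(c).
\]
Here we used that the primitive $c$-th roots of unity sum to the M\"obius function $\mu(c)$. If $b\le q$, the last sum is zero because $b>1$. If $b>q$, the right side is at most $2/\sqrt b\le\eta/4$ in absolute value, since $b$ has at most $2\sqrt b$ divisors. This proves \eqref{eq:mean}.

For fixed $w$, the function $x\mapsto\varphi(w\cdot x)$ is a test with hyperplanes $w\cdot x=t$, where $t\in F\cap[-rQ,rQ]$. Its length is at most
\[
L_0=(2rQ+1)q^2\le Cr^2\eta^{-10}.
\]
For fixed $x$, the function $w\mapsto\varphi(w\cdot x)$ is determined by the set of these hyperplanes, over all $w$, that contain $x$. That set is determined by its intersection, which is the intersection of at most $r$ of its members. So at most $(Q^rL_0+1)^r\le\exp(Cr^2\ln(r/\eta))$ functions of $w$ occur. By Hoeffding's inequality and the union bound, there are $B\le Cr^2\eta^{-2}\ln(r/\eta)$ vectors $w^1,\dots,w^B$ over which each of these functions has average within $\eta/2$ of its expectation. Take $\chi(x)=B^{-1}\sum_i\varphi(w^i\cdot x)$. Averaging preserves \eqref{eq:normal}.
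\end{proof}

Since $2n\le N$, we can fix a multiple $T$ of $2n$ with $Nm^2\le T\le2Nm^2$. Note that $T\le CSm^3$.

\begin{lemma}\label{lem:tests}
There are tests $\chi_1,\dots,\chi_T$ on $I_k$, each of length at most $Cm^{13}$, such that
\[
\frac1T\sum_{l=1}^T\big(\chi_l(z)-\one_P(z)\big)^2\le2\eta^2\qquad\text{for every }z\in I_k.
\]
\end{lemma}
\begin{proof}
Let $r=\lceil(2+2\ln m)/\alpha\rceil$, and draw $T$ independent uniform $r$-tuples from $\{1,\dots,N\}$. One tuple misses a given set of at least $\alpha N$ indices with probability at most $e^{-2}\eta^2$. By the Chernoff bound, the probability that $\eta^2T$ or more tuples miss it is at most $e^{-\eta^2T}\le e^{-N}$. There are at most $2^N$ sets, so we can fix the tuples in such a way that each of these sets is missed by fewer than $\eta^2T$ of them.

If $(i_1,\dots,i_r)$ is the $l$-th tuple, put $\chi_l=\chi(e_{i_1},\dots,e_{i_r})$, with $\chi$ from \cref{lem:farey}. Its length is at most $Cm^{12}\ln^5m\le Cm^{13}$. On $P$ all $\chi_l$ equal $1$. Outside $P$, \cref{lem:robust} gives $|\chi_l|\le\eta$ for all but $\eta^2T$ indices, and \eqref{eq:normal} gives $|\chi_l|\le1$ for the others.
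\end{proof}

\subsection{From tests to neurons}
Each step of the chain will be guarded by the same tests, run with a much smaller tolerance than at the previous step. The next lemma compares an approximate test at one point with an exact test at a nearby point.

\begin{lemma}\label{lem:scales}
Let $\mathcal L$ be a finite family of affine functions on $I_k$, and let $\delta>0$. For all sufficiently small $\delta'>0$ the following holds. For every $z\in I_k$ there is $z'\in I_k$ with $\|z-z'\|_\infty\le\delta$ such that, for all $\ell\in\mathcal L$,
\[
|\ell(z)|\le\delta'\quad\Longrightarrow\quad\ell(z')=0\quad\Longrightarrow\quad|\ell(z)|\le\delta.
\]
\end{lemma}
\begin{proof}
Otherwise there are $\delta'_t\to0$ and points $z_t$ for which no $z'$ works. Pass to a convergent subsequence and let $z'$ be its limit. If $\ell(z')\neq0$, then eventually $|\ell(z_t)|>\delta'_t$. If $\ell(z')=0$, then eventually $|\ell(z_t)|\le\delta$. Hence $z'$ works for large $t$, a contradiction.
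\end{proof}

\begin{lemma}\label{lem:psi}
Let $\sigma$ be admissible. For every $\beta>0$ there is a shallow network $\psi:\R\to\R$ with at most $C/\eta$ neurons such that
\[
|\psi|\le3\ \text{ on }\R,\qquad|\psi(x)-x|\le\eta\ \text{ for }|x|\le2,\qquad|\psi(x)|\le\beta\ \text{ for }|x|\ge4.
\]
\end{lemma}
\begin{proof}
An affine combination of at most two neurons gives a bounded continuous function $s$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $\psi_0$ equal $x$ on $[-2,2]$, vanish outside $[-3,3]$, and interpolate linearly in between. For a uniform grid $(x_i)$ on $[-3,3]$ of mesh $\Delta$, put
\[
\psi(x)=\sum_i\big(\psi_0(x_{i+1})-\psi_0(x_i)\big)\,s\big(\lambda(x-x_i)\big).
\]
As $\lambda\to\infty$, the $i$-th factor $s$ tends to a step function uniformly on $|x-x_i|\ge\Delta/2$. At each $x$ this covers all but at most one index, and each coefficient is at most $2\Delta$ in absolute value. Thus $\sup|\psi-\psi_0|\le C\Delta+o(1)$. The coefficients sum to zero, so $\psi\to0$ uniformly on $|x|\ge4$. Take $\Delta$ to be a small multiple of $\eta$, and then take $\lambda$ large.
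\end{proof}

\begin{theorem}[Efficient Geometric Universality]\label{thm:main}
Let $\sigma$ be admissible and $\varepsilon>0$. Suppose that $D_\varepsilon(\M)\le D<\infty$ and that $\M$ is within Hausdorff distance $\varepsilon$ of a set with a description of size $S$. Then there is a shallow generator $g_\theta:I_k\to\R^n$ with activation $\sigma$ such that:
\begin{itemize}
\item $d_H(g_\theta(I_k),\M)\le C_1\varepsilon$, where $C_1$ is an absolute constant;
\item $k\le CS(1+D/\varepsilon)$, and the size of $g_\theta$ is at most $CS(1+D/\varepsilon)^{18}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Y$ be the described set. By \cref{lem:chain}, the constructions above apply with $m=\lceil D/\varepsilon\rceil+2$ and $h=5\varepsilon$.

\paragraph{The network}
Write the tests of \cref{lem:tests} as $\chi_l=\sum_\nu a_{l\nu}\one[\ell_{l\nu}=0]$. Let $\mathcal L$ consist of all $\ell_{l\nu}$ and all functions $e_i-t$ with $t\in\{-1,0,1\}$. Put $\delta_{-1}=\eta/2$. For $j=0,\dots,m$ choose $0<\delta_j\le\eta\delta_{j-1}/5$ such that \cref{lem:scales} holds with $\delta=\delta_{j-1}$ and $\delta'=\delta_j$. Take $\psi$ from \cref{lem:psi}, with $\beta$ so small that $\beta\sum_\nu|a_{l\nu}|\le\eta$ for every $l$. Let $v_{jl}$, $l\le T$, be the entries of the periodic extension of $v_j$, and define
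\begin{equation}\label{eq:net}
G_{jl}(z)=\sum_\nu a_{l\nu}\,\psi\Big(v_{jl}(z)+\frac{5\,\ell_{l\nu}(z)}{\delta_{j-1}}\Big),\qquad
g_\theta(z)=y_0+h\sum_{l=1}^T\sum_{j=1}^mG_{jl}(z)\,U_l.
\end{equation}
Every argument of $\psi$ is affine in $z$, so $g_\theta$ has one hidden layer. It has at most $m\cdot T\cdot Cm^{13}\cdot Cm\le CSm^{18}$ hidden neurons and $k\le CSm$ inputs.

\paragraph{The stopping index}
Fix $z\in I_k$. For $0\le j\le m$ let $z^j$ be a point given by \cref{lem:scales}, so that $\|z-z^j\|_\infty\le\delta_{j-1}$ and
\begin{equation}\label{eq:sandwich}
|\ell(z)|\le\delta_j\quad\Longrightarrow\quad\ell(z^j)=0\quad\Longrightarrow\quad|\ell(z)|\le\delta_{j-1}\qquad(\ell\in\mathcal L).
\end{equation}
Suppose that $z^j\in P$ and $j\ge1$. For each $i$, the number $t=e_i(z^j)$ belongs to $\{-1,0,1\}$. By \eqref{eq:sandwich} we get $|e_i(z)-t|\le\delta_{j-1}$, and then $e_i(z^{j-1})=t$. Hence $z^{j-1}\in P$. There is therefore $\tau\in\{0,\dots,m\}$ such that, for $1\le j\le m$, we have $z^j\in P$ exactly when $j\le\tau$.

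\paragraph{The output is close to $y_\tau(z)$}
For $1\le j\le m$ put
\[
b_{jl}=\sum_\nu|a_{l\nu}|\,\one\big[\delta_j<|\ell_{l\nu}(z)|\le\delta_{j-1}\big].
\]
All functions with $|\ell_{l\nu}(z)|\le\delta_0$ vanish at $z^0$. By \eqref{eq:normal}, for each $l$ their weights $|a_{l\nu}|$ sum to at most $1$. In particular,
\begin{equation}\label{eq:budget}
\sum_{j=1}^mb_{jl}\le1.
\end{equation}
We compare $G_{jl}(z)$ with $v_{jl}(z)\chi_l(z^j)$ term by term.
\begin{itemize}
\item If $|\ell_{l\nu}(z)|\le\delta_j$, then $\ell_{l\nu}(z^j)=0$ and the value of $\psi$ is within $2\eta$ of $v_{jl}(z)$. These terms contribute an error of at most $2\eta$ in total.
\item If $|\ell_{l\nu}(z)|>\delta_{j-1}$, then $\ell_{l\nu}(z^j)\ne0$ and the argument of $\psi$ exceeds $4$ in absolute value. These terms contribute at most $\eta$.
\item The remaining terms contribute at most $4b_{jl}$.
\end{itemize}
Summing over $j$, and using $m\eta=1$ and \eqref{eq:budget}, we obtain
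\[
\Big|\sum_{j=1}^mG_{jl}(z)-\sum_{j\le\tau}v_{jl}(z)\Big|\le7+\sum_{j=1}^m\big|\chi_l(z^j)-\one_P(z^j)\big|.
\]
By \cref{lem:tests}, the root mean square of the right side over $l$ is at most $7+\sqrt2<9$. Now \eqref{eq:kashin} gives
\begin{equation}\label{eq:close}
|g_\theta(z)-y_\tau(z)|\le9C_0h.
\end{equation}

\paragraph{The two inclusions}
If $\tau=0$, then $y_\tau(z)=y_0\in Y$. If $\tau\ge1$, then $z^1\in P$ and $\|z-z^1\|_\infty\le\eta/2$. The entries of $v_j(z)$ and $v_j(z^1)$ differ by at most $\eta$, so $y_\tau(z)$ is within $C_0h$ of $y_\tau(z^1)\in Y$. In both cases $g_\theta(z)\in[Y]_{10C_0h}$.

Conversely, every $y\in Y$ equals $y_m(z)$ for some $z\in P$. For this $z$, \eqref{eq:sandwich} shows that all $z^j$ lie in $P$. Thus $\tau=m$, and \eqref{eq:close} gives $|g_\theta(z)-y|\le9C_0h$. The theorem follows with $C_1=50C_0+1$.
\end{proof}

\section{The size required for a given manifold}
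We first apply \cref{thm:main} to deep generators and to discriminators.

\begin{corollary}[Depth Collapse]\label{cor:collapse}
Let $f_\phi$ be a ReLU generator of size $S$ and any depth, with image $\M$, and let $D\ge D_0(\M)$. For every $\varepsilon>0$ and every admissible activation there is a shallow generator of size at most $CS(1+D/\varepsilon)^{18}$ whose image is within Hausdorff distance $\varepsilon$ of $\M$. One may take:
\begin{itemize}
\item $D=\Lambda$, if $|f_\phi(z)-f_\phi(z')|\le\Lambda\|z-z'\|_\infty$;
\item $D=2(w+1)^L$, if $f_\phi$ has $L$ hidden layers of width at most $w$ and $\M$ lies in the unit ball.
\end{itemize}
\end{corollary}
\begin{proof}
Use \cref{lem:mip}, and apply \cref{thm:main} with $\varepsilon/C_1$. Both bounds on $D_0$ come from the images of segments in the latent cube. For the second, each layer cuts every affine piece of the segment into at most $w+1$ pieces, and the image of each final piece has length at most $2$.
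\end{proof}

By the second item, every generator of fixed depth with values in the unit ball can be replaced by a shallow one of size polynomial in $S$ and $1/\varepsilon$. No assumption on its weights or on the shape of its image is needed.

\begin{corollary}[From Discriminators to Generators]
Let $\M$ be a compact connected smooth manifold of geodesic diameter $D$, contained in a cube $B$. Suppose that a ReLU network of size $S$ and any depth is nonnegative on $\M$ and negative on $B\setminus[\M]_\varepsilon$. Then some shallow generator of size at most $CS(1+D/\varepsilon)^{18}$ has image within Hausdorff distance $C_1\varepsilon$ of $\M$.
\end{corollary}
\begin{proof}
The subset of $B$ on which the network is nonnegative lies between $\M$ and $[\M]_\varepsilon$. Apply \cref{lem:mip} and \cref{thm:main}.
\end{proof}

Both hypotheses of \cref{thm:main} are necessary. Let $W_\varepsilon(\M)$ be the least size of a shallow ReLU generator with Hausdorff error at most $\varepsilon$. Let $S_\varepsilon(\M)$ be the least size of a description of a set within Hausdorff distance $\varepsilon$ of $\M$.

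\begin{theorem}[Size of Shallow Generators]\label{thm:size}
For every compact connected set $\M$ in the unit ball of $\R^n$ and $0<\varepsilon\le1$,
\[
W_\varepsilon(\M)\ge\max\Big\{\frac{S_\varepsilon(\M)}5,\frac{D_\varepsilon(\M)}4\Big\},\qquad
W_{C_1\varepsilon}(\M)\le C\,S_\varepsilon(\M)\Big(1+\frac{D_\varepsilon(\M)}\varepsilon\Big)^{18}.
\]
Consequently, on any family of such sets, $W_\varepsilon$ is bounded by a polynomial in $n$ and $1/\varepsilon$ if and only if both $S_\varepsilon$ and $D_\varepsilon$ are.
\end{theorem}
\begin{proof}
The upper bound is \cref{thm:main}, and $S_\varepsilon\le5W_\varepsilon$ follows from \cref{lem:mip}. Let $g_\theta$ attain $W_\varepsilon$ and have $w\le W_\varepsilon-2$ hidden neurons. Given $x,x'\in\M$, choose $z,z'$ whose images are within $\varepsilon$ of them. The image of the segment $[z,z']$ is a polygonal path in $[\M]_\varepsilon$ with at most $w+1$ edges, each of length at most $4$. Joining its ends to $x$ and $x'$ gives $D_\varepsilon\le4(w+1)+2\varepsilon\le4W_\varepsilon$.
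\end{proof}

\paragraph{Curvature and topology}
By \cref{thm:size}, these can force a superpolynomial size only through $S_\varepsilon$ or $D_\varepsilon$. Extrinsic curvature does force a power of $1/\varepsilon$. If $\M$ lies in the unit sphere, segments in $[\M]_\varepsilon$ have length at most $4\sqrt\varepsilon$, and the last proof gives $W_\varepsilon\ge D_\varepsilon/(4\sqrt\varepsilon)$.

High dimension and rich topology need not be expensive. Consider $\M=p^{-1/2}SO(p)\subset\R^{p^2}$, which has dimension $p(p-1)/2$ and total Betti number $2^{p-1}$ over $\Z/2$. Every rotation is the exponential of a skew-symmetric matrix of operator norm at most $\pi$, so $D_0\le\pi$. A circuit that multiplies $p(p-1)/2$ Givens rotations in finite precision shows that $S_\varepsilon$ is polynomial in $p$ and $\log(2/\varepsilon)$. Hence one hidden layer of size polynomial in $p$ and $1/\varepsilon$ generates this manifold.

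\paragraph{When depth does help}
Deep networks can generate sets of exponentially large intrinsic radius, by the folding mechanism of \citet{telgarsky}. Let $\operatorname{clip}(t)=\min(1,t_+)$ and $\Gamma_1(t)=t$ on $[0,1]$. For $0\le t\le2^L-1$ put
\[
\Gamma_L(t)=\Big(\Gamma_{L-1}\big(\min\{t,\ 2^{L-1}-1,\ 2^L-1-t\}\big),\ \operatorname{clip}(t-2^{L-1}+1)\Big).
\]
This ReLU network of size $O(L^2)$ traces the Gray code, a Hamiltonian path along the edges of $I_L$. Nonconsecutive edges are at distance at least $1$. So a path in the $1/4$-neighborhood of the curve that starts and finishes near its two ends must meet the neighborhood of every edge. It meets $2^{L-1}$ sets at mutual distance at least $1/2$, and has length at least $(2^{L-1}-1)/2$. A straight piece of such a path has length at most $\sqrt L+1/2$. A shallow ReLU generator with error $1/4$ therefore needs $\Omega(2^L/\sqrt L)$ neurons.

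\section{Generators with bounded weights}\label{sec:bounded}
The weights $1/\delta_j$ in \eqref{eq:net} are very large. At fixed relative accuracy the collapse does not depend on them. We now prove a version with bounded weights and bounded fan-in, valid for every activation considered by \citet{ko}. The price is a polynomial rather than linear size, and an unspecified dependence on $D/\varepsilon$. We use PCPs of proximity \citep{bghsv,dr} in the following form.

\begin{theorem}[\citealp{dinur}]\label{thm:pcp}
There are absolute constants $q,c,\gamma>0$ with the following property. For every satisfiable Boolean circuit $\Phi$ of size $s\ge2$ there are at most $s^c$ auxiliary bits and a list of at most $s^c$ constraints, each involving at most $q$ input or auxiliary bits, such that:
\begin{itemize}
\item every accepted input extends to an assignment satisfying all constraints;
\item if an input is at relative Hamming distance $\rho$ from the set of accepted inputs, every extension of it violates at least a fraction $\gamma\rho$ of the constraints.
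\end{itemize}
\end{theorem}

\begin{theorem}[Depth Collapse with Bounded Weights]\label{thm:bounded}
Let $\sigma$ be continuous and not a polynomial. Let $Y$ be the set of outputs of a Boolean circuit of size $S$, counting inputs and outputs, read as fixed-point vectors in the unit ball of $\R^n$. Suppose that $0<\varepsilon\le1$, $d_H(\M,Y)\le\varepsilon$ and $D_\varepsilon(\M)\le D$. Then there is a shallow generator $g_\theta$ with activation $\sigma$ such that:
\begin{itemize}
\item its image is within Hausdorff distance $C_2\varepsilon$ of $\M$, and its size is at most $KS^{C_2}$;
\item every hidden neuron reads at most $K$ latent variables, and all weights and biases are at most $K$ in absolute value.
\end{itemize}
Here $C_2$ is absolute, and $K$ depends only on $\sigma$ and $\lceil D/\varepsilon\rceil$.
\end{theorem}
\begin{proof}
By \cref{lem:chain}, $Y$ is $(m,h)$-chained, where $m=\lceil D/\varepsilon\rceil+2$ and $h\in[5\varepsilon,10\varepsilon)$ is a power of two. We may assume $h\ge2^{-S}$, since otherwise $Y$ is a point. Below, $K$ may change from line to line.

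\paragraph{A circuit that checks chains}
Choose a multiple $T_0$ of $2n$ in $[S,3S]$, and let $V$ be the matrix whose columns are the $U_l$ in \eqref{eq:kashin} for $T=T_0$. Round it to a matrix $\widetilde V$ with $O(\log(mS))$ bits per entry so that $|(V-\widetilde V)\xi|\le1$ whenever $\|\xi\|_\infty\le m$. Let $m$ bits $x_1,\dots,x_m$ encode the number $\frac2m\sum x_i-1$. Every number in $[-1,1]$ is within $1/m$ of an encoded one.

The circuit $\Phi$ reads codes of $v_1,\dots,v_m\in[-1,1]^{T_0}$ and $m$ inputs of the given circuit, at most $2m^2T_0$ bits in all. It computes the corresponding outputs $y_1,\dots,y_m\in Y$, and accepts if
\[
\Big|y_\tau-y_0-h\sum_{j\le\tau}\widetilde Vv_j\Big|\le(C_0+1)h\qquad\text{for all }\tau\le m.
\]
Its size is at most $KS^{O(1)}$. Rounding the Kashin coefficients of a chain shows that every point of $Y$ is $y_m$ for an accepted input. For any accepted input, $y_0+h\sum_{j\le\tau}Vv_j$ is within $(C_0+2)h$ of $y_\tau$.

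\paragraph{An ideal generator}
Apply \cref{thm:pcp} to $\Phi$, and take one latent variable for each input or auxiliary bit. The codes extend to affine functions $v_j:I_k\to[-1,1]^{T_0}$. To each constraint assign the penalty $\min(1,2\Delta)$, where $\Delta$ is the sup-norm distance from its variables to the binary patterns that it accepts. To each input bit assign the penalty $\min(z_i,1-z_i)$. Let $E(z)$ be the weighted mean of the penalties in which each of the two groups has total weight $1/2$, spread uniformly.

Suppose that $E(z)\le\kappa$. The binary rounding of $z$ violates at most a fraction $2\kappa$ of the constraints, since every violated constraint has penalty $1$. Hence there is an accepted input $x$ whose bits differ from those of $z$ by at most $2\kappa(1+1/\gamma)$ on average. It follows that
\[
\rms{v_j(z)-v_j(x)}^2\le16m\kappa(1+1/\gamma)\qquad\text{for every }j.
\]
Fix $\kappa=\kappa(m)>0$ for which this is at most $m^{-2}$. Put $\vartheta_j(t)=\operatorname{clip}(m+1-j-mt/\kappa)$ and
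\[
g(z)=y_0+h\sum_{j=1}^m\vartheta_j(E(z))\,Vv_j(z).
\]
If $E(z)\ge\kappa$, then $g(z)=y_0$. Otherwise the sequence $\vartheta_j(E(z))$ consists of ones, then at most one fractional value, then zeros. Comparison with $x$ puts $g(z)$ within $(3C_0+2)h$ of $Y$. At a satisfying assignment all $\vartheta_j$ equal $1$. Therefore $d_H(g(I_k),Y)\le(3C_0+2)h$.

\paragraph{Making it local}
Let $N\le KS^{O(1)}$ be the number of penalties, and set $\zeta=\kappa/m$ and $r=\lceil8/\zeta^2\rceil$. For $l=1,\dots,T$ let $E_l$ be the average of $r$ penalties, all drawn independently according to the weights in $E$. For a fixed vector of penalty values in $[0,1]^N$ we have $\mathbb E(E_l-E)^2\le\zeta^2/8$. By Hoeffding's inequality,
\[
\mathbb P\Big(\frac1T\sum_l(E_l-E)^2>\frac{\zeta^2}4\Big)\le e^{-T\zeta^4/32}.
\]
Take a union bound over a $\zeta/4$-net of $[0,1]^N$ in the sup-norm, with at most $K^N$ points. For some multiple $T\le KN$ of $T_0$ we obtain a choice of samples with
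\[
\rms{(E_l(z)-E(z))_{l\le T}}\le\zeta\qquad\text{for all }z\in I_k.
\]
Extend $v_j$ periodically to $T$ entries, take the vectors $U_l$ for this $T$, and put $F_l(z)=\sum_j\vartheta_j(E_l(z))v_{jl}(z)$. The function $t\mapsto\sum_j\vartheta_j(t)v_{jl}$ is $(m/\kappa)$-Lipschitz. By \eqref{eq:kashin}, the map $y_0+h\sum_lF_lU_l$ is therefore within $C_0h$ of $g$ everywhere.

Each $F_l$ is a continuous function of at most $qr+m^2$ latent variables. Up to renaming the variables, it belongs to a finite list that depends only on $m$. Shallow networks with activation $\sigma$ are dense in the continuous functions on any cube \citep{leshno}, so we may fix one network for each function in the list, with uniform error at most $1$. Replacing the $F_l$ by these networks changes the output by at most $C_0h$. The result is a shallow generator with at most $KT$ hidden neurons. Its fan-in and hidden weights are bounded by $K$, and so are its output weights and biases, by \eqref{eq:kashin}.
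\end{proof}

Any sampler that runs in finite precision for a bounded number of steps is a Boolean circuit. \Cref{thm:bounded} thus applies to the set of its outputs, whatever its architecture, provided that this set has bounded intrinsic radius.

\section{Conclusion and future work}
When generators are compared by their images, one hidden layer is as efficient as any depth, up to a polynomial in the ratio of intrinsic radius to accuracy. The size needed for a particular manifold is governed by that radius and by the length of its shortest description.

Several questions remain. We have not optimized the exponent $18$, which makes \cref{thm:main} a theoretical statement rather than a design; with two hidden layers the exponent is $1$ by \cref{prop:two}. We have not determined how small the weights can be when the size is required to be polynomial in $D/\varepsilon$. Finally, our generators reach most of the manifold from a very small part of the latent cube, so they say nothing about sampling from a prescribed distribution. For data of moderate intrinsic radius, an exponential advantage of depth in the number of neurons must come from such further requirements, for example on the distribution, the weights or the latent dimension. It cannot come from the shape of the data manifold alone.

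\end{document}
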